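# How Many Graphs Can Multiple Kernel Learning Use? Thresholds for a Planted Common Independent Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Jethava, Martinsson, Bhattacharyya and Dubhashi (2013) proposed finding a common independent set of $m$ graphs by multiple kernel learning (MKL) over the kernels $\mathbf I+\mathbf A_l/\rho_l$. We determine limits of this relaxation on independent random graphs with $n$ vertices, fixed edge probability $p$ and a common planted independent set of size $k=o(n)$.

First, we find the sharp threshold in $k$ at which the relaxation becomes exact, for every subexponential $m$. It is asymptotic to $(2(1-p)n^2\ln n/p)^{1/3}$ for one graph, and it stops falling at $((1-p)n^2/p)^{1/3}$ once $m\gg\ln n$. No valid choice of the $\rho_l$ lowers it.

Second, we study recovery from the largest support vectors, for $n^{\Omega(1)}\le m\le\exp(n^{o(1)})$ and $k\le n^{1/2-\Omega(1)}$. With a common $\rho$ a fixed factor above the spectral edge, the threshold is $\sqrt{n/\min(m,\sqrt n)}$, up to powers of $\ln(mn)$. Recovery therefore stalls at $n^{1/4}$.

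Third, if $\rho_l$ is rescaled by the number of edges, more data can destroy recovery. A set of size $n^{1/3}$ is found exactly from $\sqrt n$ graphs, while from $Cn$ graphs, for a large constant $C$, MKL returns a constant vector.

**Keywords:** common orthogonal labellings, multiple kernel learning, planted cliques, random graphs, lower bounds

## 1. Introduction

The $\vartheta$ function of Lovász (1979) bounds the independence number of a graph by a semidefinite program. Jethava et al. (2013) showed that it is the least value of a one-class support vector machine (SVM) over all orthogonal labellings of the graph. Fixing one labelling gives a much cheaper bound. For several graphs on one vertex set, they fix one labelling per graph and let multiple kernel learning (Lanckriet et al., 2004) choose a convex combination. Vertices with large coefficients then serve as a common sparse subgraph or, after complementation, a common dense subgraph.

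Every new graph carries new evidence about a common subgraph, so one would expect this method to find smaller sets as graphs are added. In this paper we show that, in the planted model, the improvement stops, and we locate where it stops.

### 1.1 Earlier Work on LS Labellings and MKL

The convex quadratic bound with kernel $\mathbf I+\mathbf A/\rho$ is due to Luz (1995), and Luz and Schrijver (2005) related it to $\vartheta$. Jethava et al. (2013, Theorem 21 and Appendix B.1) proved that it is exact on one random graph with a planted independent set of size
$$k\ge(8/3+o(1))\,(n^2\ln n/p)^{1/3}.$$
Their Theorem 12 shows that MKL is exact if one of the graphs already certifies the common set. We know of no matching lower bound, and of no analysis of the MKL solution on several random graphs.

More is known about the semidefinite program. It finds a planted set of order $\sqrt n$ (Feige and Krauthgamer, 2000), and its value on $G(n,1/2)$ is $(1+o(1))\sqrt n$ (Potechin and Xu, 2026). Charikar et al. (2018) study the worst-case approximability of dense common subgraphs. In supervised learning, sparse MKL is often observed to do no better than an unweighted sum of kernels (Kloft et al., 2011). Our results show that in the present problem the selection of kernels can cost a power of $n$.

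### 1.2 Contributions

Write $q=1-p$. Theorem 4 shows that for $m=e^{o(n)}$ the sharp threshold for exactness is
$$k^*=\left(\frac{qn^2}{p}\right)^{1/3}\left(\sqrt{\frac{\ln n}{2m}}+\sqrt{1+\frac{\ln n}{2m}}\right)^{2/3}.\tag{1}$$
For $m=1$ and fixed $p$, this replaces the constant $8/3$ above by the optimal constant $(2q)^{1/3}$. Further graphs remove the logarithm. Any additional constant factor requires exponentially many graphs, and exponentially many suffice.

The largest coefficients can reveal the planted set long before the relaxation is exact. Theorem 6 finds this second threshold, up to logarithmic factors, in the ranges stated in the abstract. It covers the value of $\rho$ in Theorem 23 of Jethava et al. MKL uses at most about $\sqrt n$ graphs, chosen by the random fluctuations of their edge counts, and so cannot go below $k=n^{1/4-o(1)}$. Theorem 11 shows that cancelling these fluctuations creates a worse failure when there are many graphs.

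The planted problem itself becomes easy as $m$ grows. By Hoeffding's inequality, the degree test of Kučera (1995), summed over the graphs, succeeds when $k-1\ge C\sqrt{n\ln n/m}$. Moreover, with $3\log_{1/q}n$ graphs the union contains, with high probability, every pair not inside the planted set, and its $\vartheta$ is exactly $k$. Our lower bounds thus measure the cost of restricting common orthogonal labellings to a convex hull.

#### 1.2.1 Structure of the Paper

Section 2 describes the relaxation and the model. Section 3 treats exactness and Section 4 treats recovery. The appendices prove the eigenvalue and concentration estimates.

#### 1.2.2 Notation

The all-ones vector is $\mathbf e$, and $\mathbf e_S$ is the indicator vector of $S$. We write $\mathbf P$ for the orthogonal projection onto $\mathbf e^\perp$, $\Delta$ for the probability simplex in $\mathbb R^m$, and $\lambda_n$ for the least eigenvalue. Norms are Euclidean or spectral unless marked. For any family $X_1,\dots,X_m$ and $\theta\in\mathbb R^m$, put $X_\theta=\sum_l\theta_lX_l$.

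An event holds *with high probability* if its probability tends to 1 as $n\to\infty$. Constants may depend on all parameters declared fixed.

## 2. MKL and the Planted Model

In this section we recall the relaxation, characterize its exactness, and collect the probabilistic tools.

### 2.1 The Relaxation

Let $\mathbb G=\{G^{(1)},\dots,G^{(m)}\}$ be graphs on $V=[n]$ with adjacency matrices $\mathbf A_l$. A number $\rho_l>0$ is *valid* if $\rho_l\ge-\lambda_n(\mathbf A_l)$. The matrix $\mathbf K_l=\mathbf I+\mathbf A_l/\rho_l$ is then positive semidefinite and is called an **LS** labelling. With $f(\alpha;\mathbf K)=2\mathbf e^\top\alpha-\alpha^\top\mathbf K\alpha$, the MKL relaxation is
$$\psi=\min_{\delta\in\Delta}\max_{\alpha\ge0}f(\alpha;\mathbf K_\delta)=\max_{\alpha\ge0}\min_l f(\alpha;\mathbf K_l).\tag{2}$$
Let $\Upsilon$ be the largest size of a set independent in every $G^{(l)}$. Taking indicator vectors in (2) gives $\Upsilon\le\psi$.

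**Definition 1 (Jethava et al., 2013)** *The set $\mathbb G$, with the given $\rho_l$, is Common Quadratically-stable ($\mathcal{CQ}$) if $\psi=\Upsilon$.*

The following criterion extends the single-graph criterion of Luz (1995).

**Lemma 2** *Let $S$ be a common independent set, and let $d_{l,i}$ be the number of neighbours of $i$ in $S$ in the graph $G^{(l)}$. For valid $\rho_l$, we have $\psi=|S|$ if and only if some $\delta\in\Delta$ satisfies*
$$\sum_l\delta_l\,d_{l,i}/\rho_l\ge1\qquad\text{for all }i\notin S.\tag{3}$$

**Proof** For every $\delta$ we have $f(\mathbf e_S;\mathbf K_\delta)=|S|$. Hence $\psi=|S|$ exactly when $\mathbf e_S$ maximizes one of the concave functions $f(\cdot;\mathbf K_\delta)$. The KKT conditions require $(\mathbf K_\delta\mathbf e_S)_i=1$ on $S$, which is automatic, and $(\mathbf K_\delta\mathbf e_S)_i\ge1$ elsewhere, which is (3). ■

### 2.2 The Model and Preliminaries

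Fix $p\in(0,1)$. Let $S\subset V$ have size $k$, where $1\le k=o(n)$, and put $T=V\setminus S$. Call a pair of vertices *free* if it is not contained in $S$. In each graph, each free pair is an edge with probability $p$, all independently, and there are no other edges. Thus
$$\mathbb E\mathbf A_l=p\,(\mathbf e\mathbf e^\top-\mathbf e_S\mathbf e_S^\top-\operatorname{diag}(\mathbf e_T)).$$
Put $\mathbf W_l=\mathbf A_l-\mathbb E\mathbf A_l$. Besides Bernstein's inequality, we use the following facts.

**Remark 3**

*(a) For fixed $\theta,\mathbf u,\mathbf v$, Hoeffding's inequality gives*
$$\Pr[|\mathbf u^\top\mathbf W_\theta\mathbf v|>t\|\theta\|\|\mathbf u\|\|\mathbf v\|]\le2e^{-t^2}.$$
*A $1/4$-net of the sphere then gives $\Pr[\|\mathbf W_\theta\|>2t\|\theta\|]\le2\cdot9^ne^{-t^2}$.*

*(b) A convex $B$-Lipschitz function of the edge indicators differs from its median by more than $t$ with probability at most $4e^{-\Omega(t^2/B^2)}$ (Talagrand, 1995). If it is nonnegative, its mean and root mean square are therefore within $O(B)$ of the median.*

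*(c) Let $X$ have variance 1 and be a sum of independent centred terms bounded by $B$ in absolute value. Let $Z$ be standard normal. Then $\Pr[X\ge x]=(1+o(1))\Pr[Z\ge x]$, uniformly as $B(1+|x|)^3\to0$ (Feller, 1943).*

*(d) With high probability $\|\mathbf W_1\|\le(2+o(1))\sqrt{npq}$ (Vu, 2007). Also $-\lambda_n(\mathbf A_1)\ge\sqrt{npq}$ with high probability, by the semicircle law on $T$ and interlacing.*

## 3. When Is the Planted Model $\mathcal{CQ}$?

We now state the sharp threshold. The $\rho_l$ in part (ii) may depend on all the graphs in any way.

**Theorem 4** *Fix $\varepsilon\in(0,1)$ and let $k^*$ be given by (1). There are constants $c,C>0$ such that each of the following holds with high probability.*

*(i) If $k\ge(1+\varepsilon)k^*$, then $\mathbb G$ is $\mathcal{CQ}$ for $\rho_l=-\lambda_n(\mathbf A_l)$.*

*(ii) If $k\le(1-\varepsilon)k^*$ and $m\le e^{cn}$, then $\mathbb G$ is not $\mathcal{CQ}$ for any valid $\rho_1,\dots,\rho_m$.*

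*(iii) If $k\ge\varepsilon n^{2/3}$ and $m\ge e^{Cn}$, then $\mathbb G$ is $\mathcal{CQ}$ for $\rho_l=-\lambda_n(\mathbf A_l)$.*

The proof compares the least eigenvalue with the average degree into $S$. For one graph, let $\mathbf d=\mathbf A\mathbf e_S$, let $\bar d$ be the average of its entries over $T$, and put $\mathbf u=\mathbf d-\bar d\,\mathbf e_T$. Define $\xi=\sqrt{p/q}\,k^{3/2}/n$, so that
$$pk^2/n=\xi\sqrt{kpq},\qquad qn/k=\xi^{-1}\sqrt{kpq}.\tag{4}$$

**Lemma 5** *(a) Fix $\gamma,c_0>0$ and let $k\ge c_0\sqrt n$. With probability $1-e^{-\Omega(n)}$,*
$$-\lambda_n(\mathbf A)>\bar d-\sqrt{kpq}\,\max\{0,\ (1+\gamma)\xi-(1-\gamma)/\xi\}.$$

*(b) If $k/\sqrt n\to\infty$, $\|\mathbf W\|=O(\sqrt n)$ and $|\bar d-kp|\le\sqrt k$, then*
$$-\lambda_n(\mathbf A)\le kp-(1-o(1))\frac{pk^2}{n}+(1+o(1))\frac{\|\mathbf u\|^2}{pk^2}+3|\bar d-kp|.$$

**Proof** See Appendix A. ■

The term $1/\xi$ is a second-order eigenvalue shift of the kind found by Füredi and Komlós (1981). It has the same sign in every graph, so averaging over graphs does not reduce it.

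**Proof (of Theorem 4)** Put $a=\sqrt{2\ln n/m}$, and let $\xi^*$ be the positive solution of $\xi^*-1/\xi^*=a$. Then $\xi^*\ge\max(1,a)$ and $\xi=\xi^*(k/k^*)^{3/2}$.

(i) Use only the first $m'=\min(m,\lceil\ln^2n\rceil)$ graphs. With high probability, each of them has $\|\mathbf W\|=O(\sqrt n)$, $\bar d=kp+o(\sqrt k)$ and $\|\mathbf u\|^2=(1+o(1))nkpq$. Since $\xi\ge(1+\varepsilon)\xi^*$, Lemma 5(b) and (4) give
$$\rho_l\le kp-\sqrt{kpq}\,\big((1-o(1))\xi-1/\xi\big)\le kp-\sqrt{kpq}\,(a+\varepsilon\xi^*/2).$$
By Bernstein's inequality, with high probability every $i\in T$ satisfies
$$\frac1{m'}\sum_{l\le m'}d_{l,i}\ge kp-(1+o(1))\sqrt{kpq}\,\sqrt{2\ln n/m'}.$$
Since $\sqrt{2\ln n/m'}\le a+o(1)$, uniform weights on these graphs satisfy (3).

(ii) By Remark 3(b,d), for small $c$ we have, with high probability, $-\lambda_n(\mathbf A_l)\ge\frac12\sqrt{npq}$ for all $l$. Optimizing (2) over multiples of $\mathbf e$ gives
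$$\psi\ge n^2/\max_l\mathbf e^\top\mathbf K_l\mathbf e=\Omega(\sqrt n).$$
With high probability, independent subsets of $T$ in $G^{(1)}$ have size $O(\ln n)$, so $\Upsilon\le k+O(\ln n)$. This settles the case $k<c_0\sqrt n$, for a small constant $c_0$.

Let $k\ge c_0\sqrt n$. With high probability $d_{1,i}\ge kp/2$ for all $i\in T$. An independent set meeting $T$ then has at most $k-kp/2+O(\ln n)$ vertices, so $\Upsilon=k$. Suppose that $\mathbb G$ is $\mathcal{CQ}$. Normalizing the weights $\delta_l/\rho_l$ in (3) yields $\mathbf w\in\Delta$ with
$$\sum_lw_l(d_{l,i}-\rho_l)\ge0\qquad\text{for all }i\in T.\tag{5}$$
Apply Lemma 5(a) with $\gamma=\varepsilon/2$, and use $\xi\le(1-\varepsilon)\xi^*$. For small $c$, with high probability every $l$ satisfies
$$\rho_l>\bar d_l-\sqrt{kpq}\,\max\{0,\ a-\varepsilon\xi^*/2\}.$$
If $a\le\varepsilon\xi^*/2$, then $\rho_l>\bar d_l$ for all $l$, and averaging (5) over $i$ gives a contradiction.

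Otherwise $a>\varepsilon/2$, so $m=O(\ln n)$. With high probability $\bar d_l=kp+o(\sqrt k)$ for every $l$. Since $\xi^*\ge a$, inequality (5) implies
$$X_i(\mathbf w):=\sum_lw_l(d_{l,i}-kp)\ge-(1-\varepsilon/3)\,a\sqrt{kpq}\qquad\text{for all }i\in T.\tag{6}$$
For a fixed $\mathbf w$, the $X_i(\mathbf w)$ are independent. Their standard deviation is $\|\mathbf w\|\sqrt{kpq}\ge\sqrt{kpq/m}$, and each edge contributes at most $\|\mathbf w\|$. By Remark 3(c), each is below $-(1-\varepsilon/4)a\sqrt{kpq}$ with probability at least $n^{-1+\varepsilon/4}$. The probability that none is so small is at most $\exp(-n^{\varepsilon/4}/2)$.

The simplex has a $1/n$-net in $\ell_1$ with $e^{O(\ln^2n)}$ points, and rounding to it changes each $X_i$ by at most 1. By a union bound, with high probability no $\mathbf w\in\Delta$ satisfies (6).

(iii) Fix a small $\eta>0$. By the central limit theorem, a given graph has $|d_i-kp|\le\eta\sqrt k$ for all $i\in T$ with probability at least $e^{-C_1n}$, for some constant $C_1$. By Remark 3(a), we may also require $\|\mathbf W\|=O(\sqrt n)$ and retain half of this lower bound.

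Such a graph has $\|\mathbf u\|^2\le\eta^2kn$. As $k\ge\varepsilon n^{2/3}$, Lemma 5(b) gives
$$-\lambda_n(\mathbf A)\le kp-\sqrt k\,\big(p\varepsilon^{3/2}-\eta^2\varepsilon^{-3/2}/p-3\eta-o(1)\big)\le kp-\eta\sqrt k.$$
Weight 1 on this graph satisfies (3). With high probability, such a graph occurs among any $e^{2C_1n}$ independent samples. ■

## 4. Finding the Planted Set by MKL

We now rank the vertices by the optimal vector $\alpha^*$ of (2), as in the thresholding rule of Jethava et al. (2013). Throughout this section we fix $c>0$ and $\tau>2$, and assume
$$m\ge n^c,\qquad\ln m=n^{o(1)},\qquad k\le n^{1/2-c},\qquad\rho=(\tau+o(1))\sqrt{npq},\tag{7}$$
with $\rho$ deterministic. Put
$$L=\ln(mn),\qquad s=\min(m,\sqrt n).$$

**Theorem 6** *Assume (7) and let $\rho_l=\rho$ for all $l$. There is a constant $C$ with the following properties.*

*(i) If $k\ge L^C\sqrt{n/s}$, then with high probability the $k$ largest entries of $\alpha^*$ are exactly those indexed by $S$.*

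*(ii) If $k\le L^{-C}\sqrt{n/s}$, then for every $t=o(n)$ the expected number of vertices of $S$ among the $t$ largest entries is $o(k)$.*

We write $X\lesssim Y$, or $X=\tilde O(Y)$, for $X\le L^{O(1)}Y$. An event is *very likely* if it fails with probability $O((mn)^{-D})$ for every fixed $D$. By Remark 3(b,d), there is a constant $c_1>0$ such that, very likely,
$$\mathbf K_l\succeq c_1\mathbf I\quad\text{for all }l.\tag{8}$$

### 4.1 Which Graphs Does MKL Select?

By homogeneity, $\mathbf x^*=n\alpha^*/\mathbf e^\top\alpha^*$ minimizes
$$F(\mathbf x)=\max_l\mathbf x^\top\mathbf K_l\mathbf x\quad\text{over}\quad\mathbf x\ge0,\ \mathbf e^\top\mathbf x=n.$$
Under (8) the minimizer is unique. Put $\mathbf y^*=\mathbf x^*-\mathbf e$, with the convention $\mathbf y^*=0$ if (8) fails. Define
$$b_l=\frac{\mathbf e^\top\mathbf W_l\mathbf e}\rho,\quad\mathbf g_l=\frac{\mathbf P\mathbf W_l\mathbf e}\rho,\quad\mathbf N_l=\frac{\mathbf P\mathbf W_l\mathbf P}\rho,\quad\mathbf h=\frac{p(k-1)}\rho\mathbf P\mathbf e_S,\quad\mathbf M=\frac{\mathbf P(\mathbb E\mathbf A_1)\mathbf P}\rho.$$
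For $\mathbf x=\mathbf e+\mathbf y$ with $\mathbf y\perp\mathbf e$, the form $\mathbf x^\top\mathbf K_l\mathbf x$ equals a deterministic constant plus $Q(\mathbf y)+\varphi_l(\mathbf y)$, where
$$Q(\mathbf y)=\|\mathbf y\|^2+\mathbf y^\top\mathbf M\mathbf y-2\mathbf h^\top\mathbf y,\qquad\varphi_l(\mathbf y)=b_l+2\mathbf g_l^\top\mathbf y+\mathbf y^\top\mathbf N_l\mathbf y.$$

The vector $\mathbf h$ is the signal. By (7), $\|\mathbf h\|=O(n^{-c}\sqrt{n/s})$. On $\mathbf e^\perp$ we have
$$\mathbf M\mathbf y=-(p/\rho)\,\mathbf P\big((\mathbf e_S^\top\mathbf y)\mathbf e_S+\operatorname{diag}(\mathbf e_T)\mathbf y\big),\tag{9}$$
so $\mathbf M$ has operator norm $O(n^{-c})$ there, in both $\ell_2$ and $\ell_\infty$. When $\|\mathbf N_\delta\|\le1/2$, the function $Q+\varphi_\delta$ has the unique minimizer
$$\mathbf y(\delta)=(\mathbf I+\mathbf M+\mathbf N_\delta)^{-1}(\mathbf h-\mathbf g_\delta).$$

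Put $\sigma=n^2pq/\rho^2=\Theta(n)$. We will see that MKL nearly maximizes $b_\delta-\sigma\|\delta\|^2$ over $\Delta$. The $b_l$ fluctuate on the scale $\sqrt n$, so the quadratic term can spread the weight over only about $\sqrt n$ graphs. To make this precise, let $\beta$ be the deterministic number with $m\,\mathbb E(b_1-\beta)_+=2\sigma$, and define
$$\delta^0_l=\frac{(b_l-\beta)_+}{2\sigma},\qquad\nu^2=\mathbb E\|\delta^0\|^2,\qquad J=\Big\{l:b_l\ge\beta-\frac n{sL}\Big\}.$$

**Lemma 7** *We have $s^{-1/2}\lesssim\nu\lesssim s^{-1/2}$. Very likely,*
$$|J|\lesssim s,\qquad\|\delta^0\|=(1+o(1))\nu,\qquad\Big|\sum_l\delta^0_l-1\Big|\lesssim s^{-1/2},\qquad\|\mathbf g_{\delta^0}\|_\infty\lesssim s^{-1/2}.$$

Fix a deterministic $s'$ with $s\le s'\lesssim s$ such that very likely $|J|\le s'$. Call a vector *sparse* if it has at most $s'$ nonzero entries.

**Lemma 8** *Fix $R>0$. Very likely, the following hold for all sparse $\theta$ simultaneously.*

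*(a) $\|\mathbf W_\theta\|=O(\sqrt n\|\theta\|)$, and hence $\|\mathbf N_\theta\|=O(\|\theta\|)$.*

*(b) $\big|\|\mathbf g_\theta\|^2-\sigma\|\theta\|^2\big|\lesssim\sqrt{ns}\,\|\theta\|^2$.*

*(c) $\sum_i(-g_{\theta,i}-R\|\theta\|)_+\ge c_Rn\|\theta\|$, for a constant $c_R>0$.*

*(d) If $\|\theta\|\lesssim s^{-1/2}$, then $\|\mathbf y(\theta)\|\lesssim\sqrt{n/s}$ and*
$$\|\mathbf y(\theta)-\mathbf h+\mathbf g_\theta\|_\infty\le\tilde O(s^{-1/2})+o(\|\mathbf y(\theta)\|_\infty).$$

Both lemmas are proved in Appendix B. We use them to construct the optimum on the candidate support $J$ and then check the remaining constraints, in the manner of a primal-dual witness (Wainwright, 2009).

**Lemma 9** *Very likely, (2) has an optimal weight vector supported on $J$, and*
$$\|\mathbf y^*-\mathbf h\|_\infty\le\tilde O(s^{-1/2})+o(k/\sqrt n),\qquad\|\mathbf y^*+\mathbf g_{\delta^0}\|=o(\nu\sqrt n).$$

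**Proof** Let $\mathcal D$ be the set of $\delta\in\Delta$ supported on $J$ with $\|\delta-\delta^0\|\le s^{-1/2}$. It contains $\delta^1=\delta^0/\sum_l\delta_l^0$, because $\|\delta^1-\delta^0\|\lesssim1/s$. Let $\hat\delta$ be the lexicographically first maximizer over $\mathcal D$ of $\min_{\mathbf y\perp\mathbf e}(Q+\varphi_\delta)$, and put $\hat{\mathbf y}=\mathbf y(\hat\delta)$. The gradient of this objective has entries $\varphi_l(\mathbf y(\delta))$.

*Step 1: the gradient.* For $\delta\in\mathcal D$, $\mathbf y=\mathbf y(\delta)$ and $l\in J$, write
$$\varphi_l(\mathbf y)=b_l-2\sigma\delta_l+z_l.$$
Substituting $\mathbf y=-\mathbf g_\delta+(\mathbf h-\mathbf M\mathbf y)-\mathbf N_\delta\mathbf y$ gives
$$z_l=-2(\mathbf g_l^\top\mathbf g_\delta-\sigma\delta_l)+2\mathbf g_l^\top(\mathbf h-\mathbf M\mathbf y)-2\mathbf g_l^\top\mathbf N_\delta\mathbf y+\mathbf y^\top\mathbf N_l\mathbf y.$$
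We bound the four terms as vectors indexed by $J$.

The first has norm $\tilde O(\sqrt n)$ by Lemma 8(b). For the second, (9) shows that $\mathbf h-\mathbf M\mathbf y$ is a multiple of $\mathbf P\mathbf e_S$ of norm $\tilde O(\sqrt{n/s})$, plus a vector of norm $\tilde O(s^{-1/2})$. Very likely $|\mathbf g_l^\top\mathbf e_S|\lesssim\sqrt k$ for all $l$, by Remark 3(a). So the second term has entries $\tilde O(\sqrt{n/s})$ and norm $\tilde O(\sqrt n)$.

Pairing the last two terms with a unit vector supported on $J$, and using Lemma 8(a,b,d), bounds their norms by $\tilde O(n/s)$. Since $\sqrt n\le n/s$, we conclude that $\|\mathbf z\|\lesssim n/s$.

*Step 2: the weights.* At $\delta=\hat\delta$,
$$\varphi_l(\hat{\mathbf y})-\beta=-(\beta-b_l)_+-2\sigma(\hat\delta_l-\delta^0_l)+z_l.\tag{10}$$
By optimality, the left side has nonnegative inner product with $\hat\delta-\delta^1$, whose entries sum to zero. The first term on the right is nonpositive and vanishes on the support of $\delta^1$. Therefore
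$$2\sigma\langle\hat\delta-\delta^0,\hat\delta-\delta^1\rangle\le\|\mathbf z\|\,\|\hat\delta-\delta^1\|.$$
This gives $\|\hat\delta-\delta^1\|\le\|\delta^1-\delta^0\|+\|\mathbf z\|/(2\sigma)$, and so
$$\|\hat\delta-\delta^0\|\lesssim1/s.\tag{11}$$
The ball constraint in $\mathcal D$ is thus slack. Hence $\hat\delta$ is supported on indices attaining $\hat\beta=\max_{l\in J}\varphi_l(\hat{\mathbf y})$.

*Step 3: the other graphs.* Averaging (10) with weights $\delta^1$ gives $\hat\beta\ge\beta-\tilde O(ns^{-3/2})$.

For each $l$, let $\hat{\mathbf y}^{(l)}$ be the result of the same construction on $J\setminus\{l\}$, or zero if that construction is undefined. Since $\beta$ is deterministic, this vector is independent of $G^{(l)}$. It equals $\hat{\mathbf y}$ when $l\notin J$. Remark 3(a), applied to $\hat{\mathbf y}^{(l)}$, shows that very likely every $l\notin J$ satisfies
$$\varphi_l(\hat{\mathbf y})\le b_l+\tilde O(\sqrt{n/s})\le\beta-\frac n{sL}+\tilde O(\sqrt{n/s})<\hat\beta.$$

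*Step 4: feasibility and optimality.* Very likely $\|\mathbf g_l\|_\infty\lesssim1$ for all $l$. By (11), $\|\hat\delta-\delta^0\|_1\lesssim s^{-1/2}$, so Lemma 7 gives $\|\mathbf g_{\hat\delta}\|_\infty\lesssim s^{-1/2}$. Lemma 8(d) now yields
$$\|\hat{\mathbf y}-\mathbf h\|_\infty\le\tilde O(s^{-1/2})+o(k/\sqrt n).$$
In particular $\mathbf e+\hat{\mathbf y}>0$. For every other $\mathbf y\perp\mathbf e$,
$$Q(\mathbf y)+\max_l\varphi_l(\mathbf y)\ge Q(\mathbf y)+\varphi_{\hat\delta}(\mathbf y)>Q(\hat{\mathbf y})+\varphi_{\hat\delta}(\hat{\mathbf y})=Q(\hat{\mathbf y})+\max_l\varphi_l(\hat{\mathbf y}).$$
Thus $\mathbf y^*=\hat{\mathbf y}$, and $\hat\delta$ is optimal. Finally,
$$\mathbf y^*+\mathbf g_{\delta^0}=\mathbf h-\mathbf M\mathbf y^*-\mathbf N_{\hat\delta}\mathbf y^*-\mathbf g_{\hat\delta-\delta^0}$$
has norm $\tilde O\big((n^{-c}+s^{-1/2})\sqrt{n/s}\big)=o(\nu\sqrt n)$. ■

### 4.2 Planted Vertices Do Not Stand Out

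Lemma 9 shows that a typical entry of $\mathbf y^*$ has size $\nu$. To prove failure we need the same bound on the planted entries, with no logarithmic loss. We obtain it by moving the planted set without changing any edge count.

**Lemma 10** *For $i\in S$ and $j\in T$,*
$$\mathbb E|y_i^*|=O\big(\mathbb E|y_j^*|+k/\sqrt n\big).$$

**Proof** In every graph, replace each edge $\{j,v\}$ with $v\in S\setminus\{i\}$ by $\{i,v\}$. The resulting graphs follow the planted model with planted set $(S\setminus\{i\})\cup\{j\}$. Denote their objective by $F'$. Let $\mathbf x=\mathbf e+\mathbf y$ and $\mathbf x'=\mathbf e+\mathbf y'$ be the solutions for the old and new graphs.

For $\mathbf w\ge0$ put $X(\mathbf w)=\sum_{v\in S\setminus\{i\}}w_v$. Comparing the quadratic forms graph by graph gives
$$|F(\mathbf w)-F'(\mathbf w)|\le(2/\rho)\,|w_i-w_j|\,X(\mathbf w).$$
Suppose that (8) holds for both sets of graphs, and put
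$$D=\|\mathbf x-\mathbf x'\|,\qquad U=|y_i'|+|y_j|,\qquad H=\frac{X(\mathbf x)+X(\mathbf x')}{c_1\rho}.$$
Strong convexity gives $F(\mathbf x')-F(\mathbf x)\ge c_1D^2$ and $F'(\mathbf x)-F'(\mathbf x')\ge c_1D^2$. Both $|x_i-x_j|$ and $|x_i'-x_j'|$ are at most $U+D$. Adding the two inequalities yields $D^2\le H(U+D)$. Hence $D\le H+U$ and $|y_i|\le2U+H$.

Vertex $i$ is unplanted in the new graphs, and the vertices of $S\setminus\{i\}$ are planted in both. Taking expectations and using symmetry,
$$\mathbb E|y_i^*|\le4\,\mathbb E|y_j^*|+\frac{2k}{c_1\rho}\big(1+\mathbb E|y_i^*|\big)+O(1/n).$$
The last term covers the failure of (8), since $|y_i^*|\le n$ always. As $k/\rho=o(1)$, the lemma follows. ■

**Proof (of Theorem 6)** (i) The entries of $\mathbf h$ on $S$ exceed those on $T$ by $p(k-1)/\rho=\Theta(k/\sqrt n)$. For large $C$, this is more than twice the entrywise error in Lemma 9.

(ii) For large $C$ we have $k/\sqrt n\le\nu$. By Lemmas 7, 8(b) and 9, very likely $\|\mathbf y^*\|=O(\nu\sqrt n)$. Symmetry gives $\mathbb E|y_j^*|=O(\nu)$ on $T$, and Lemma 10 gives $\mathbb E|y_i^*|=O(\nu)$ on $S$.

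Fix $R>0$. Apply Lemma 8(c) with $2R$ and $\theta=\delta^0$, and then Lemma 9. Very likely,
$$\sum_v(y_v^*-R\nu)_+=\Omega(n\nu).$$
By the Cauchy–Schwarz inequality, $\Omega(n)$ entries exceed $R\nu$, where the constant depends on $R$. In particular the $t$ largest entries do. By Markov's inequality, the expected number of planted vertices among them is at most $O(k/R)+o(1)$, with an implied constant independent of $R$. Since $R$ is arbitrary, this proves (ii). ■

### 4.3 Balancing the Edge Counts

The saturation in Theorem 6 is caused by the terms $b_l$. They vanish under the *balanced* choice
$$\rho_l=\rho\,|E_l|/\mathbb E|E_l|,$$
where $E_l$ is the edge set of $G^{(l)}$. Under (7), very likely $\rho_l=(1+o(1))\rho$ for all $l$, so (8) still holds. With this choice MKL is free to use all the graphs, and it uses them to cancel the signal.

**Theorem 11** *Assume (7) and use the balanced $\rho_l$. There is a constant $C$ such that each of the following holds with high probability.*

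*(i) If $m\le\sqrt n$ and $k\ge L^C\sqrt{n/m}$, then the $k$ largest entries of $\alpha^*$ are exactly those indexed by $S$.*

*(ii) If $m\ge Cn$ and $k\le n^{1/3}$, then all entries of $\alpha^*$ are equal.*

Thus, for $n^{1/4+\varepsilon}\le k\le n^{1/3}$, the set is recovered from $\lfloor\sqrt n\rfloor$ graphs and leaves no trace in the ranking obtained from $Cn$ graphs.

**Proof** (i) Write $1/\rho_l=(1+\zeta_l)/\rho$. Very likely $|\zeta_l|\lesssim1/n$ for all $l$. The new scaling replaces $b_l$, $\mathbf g_l$ and $\mathbf N_l$ in $\varphi_l$ by
$$0,\qquad\mathbf g_l+\zeta_l(\mathbf g_l-\mathbf h),\qquad\mathbf N_l+\zeta_l(\mathbf M+\mathbf N_l).$$
For $\delta\in\Delta$ with $\|\delta\|\lesssim m^{-1/2}$, this changes $\mathbf y(\delta)$ by $\tilde O(n^{-1/2})$ in norm. It changes the nonconstant part of $\varphi_l(\mathbf y(\delta))$ by $\tilde O(1)$. Both changes are within the errors allowed in Lemma 8(d) and in Step 1 of Lemma 9.

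Now take $J=[m]$, $\beta=-2\sigma/m$ and $\delta^0_l=1/m$. Remark 3(a) gives $\|\mathbf g_{\delta^0}\|_\infty\lesssim m^{-1/2}$. Steps 2 and 4 apply as written, and Step 3 is vacuous. We obtain the entrywise bound of Lemma 9 and conclude as in Theorem 6(i).

(ii) Fix a unit vector $\mathbf y\perp\mathbf e$. The random variable $\mathbf y^\top\mathbf A_l\mathbf e$ has mean $-p(k-1)\mathbf e_S^\top\mathbf y$, of absolute value at most $k^{3/2}\le\sqrt n$. It is a sum of independent bounded terms, with variance
$$pq\sum_{\{u,v\}\text{ free}}(y_u+y_v)^2\ge pq(n-2k).$$
By Remark 3(c), it is positive with probability at least a constant $\pi_0>0$ that does not depend on $\mathbf y$.

Homogeneous halfspaces in $\mathbb R^n$ have VC dimension $n$. By the $\varepsilon$-net theorem (Blumer et al., 1989), $C(\pi_0)n$ independent samples meet every such halfspace of probability at least $\pi_0$, with high probability. So for every nonzero $\mathbf y\perp\mathbf e$ there is an $l$ with $\mathbf y^\top\mathbf A_l\mathbf e>0$. Balancing makes $\mathbf e^\top\mathbf K_l\mathbf e=F(\mathbf e)$ for every $l$, and therefore
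$$F(\mathbf e+\mathbf y)\ge F(\mathbf e)+2\mathbf y^\top\mathbf A_l\mathbf e/\rho_l+\mathbf y^\top\mathbf K_l\mathbf y>F(\mathbf e).$$
Hence $\mathbf x^*=\mathbf e$. ■

Geometrically, the centred degree vectors in part (ii) contain the origin in their convex hull. This is the phenomenon studied by Wendel (1962) for symmetric random points.

## 5. Conclusion

For fixed $p$, the exponent $2/3$ in the exactness theorem of Jethava et al. (2013) is optimal. It remains optimal for MKL over any subexponential number of planted random graphs, whatever valid **LS** labellings are used. Ranking the support vectors does much better, but with a common $\rho$ as in (7) it stalls at $n^{1/4}$. Balancing the edge counts removes that cause of saturation and allows additional graphs to erase the signal.

Our recovery theorems do not cover the choice $\rho_l=-\lambda_n(\mathbf A_l)$. The fluctuations of the least eigenvalue suggest that MKL would then use about $n^{1/6}$ graphs and stall at $k=n^{5/12}$. We have not proved this.

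## Appendix A. The Least Eigenvalue of a Planted Graph

**Proof (of Lemma 5)** Put $n_T=n-k$.

(a) Fix a small $\eta>0$ and let $\mathbf z=(k/n_T)\mathbf e_T+\mathbf u/\bar d$. With probability $1-e^{-\Omega(n)}$,
$$|\bar d-kp|\le\eta\sqrt k,\qquad\big|\|\mathbf u\|^2-nkpq\big|\le\eta nk,\qquad\mathbf z^\top\mathbf W\mathbf z\le\eta k\|\mathbf z\|^2.$$
The first two bounds follow from the Hoeffding and Bernstein inequalities, since the variables $(d_i-kp)/\sqrt k$, $i\in T$, are independent and uniformly subgaussian. For the third, $\mathbf z$ is supported on $T$ and is independent of the edges inside $T$, so Remark 3(a) applies with $t=\eta k\ge\eta c_0\sqrt n$.

We have $\mathbf e^\top\mathbf z=k$, $\mathbf d^\top\mathbf z=k\bar d+\|\mathbf u\|^2/\bar d$ and $\|\mathbf z\|^2=k^2/n_T+\|\mathbf u\|^2/\bar d^2$. Let $\mathbf x=\mathbf e_S-\mathbf z$. For $t\ge0$,
$$\begin{aligned}
\mathbf x^\top\big((\bar d-t)\mathbf I+\mathbf A\big)\mathbf x
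&\le-tk+k(kp-\bar d)-\frac{2\|\mathbf u\|^2}{\bar d}+(\bar d+\eta k)\|\mathbf z\|^2\\
&\le-tk+\frac{pk^3}n-qn+O(\eta)\Big(\frac{k^3}n+n\Big),
\end{aligned}$$
where we used $2k^{3/2}\le k^3/n+n$. By (4), for small $\eta$ the last expression is negative at
$$t=\sqrt{kpq}\,\max\{0,(1+\gamma)\xi-(1-\gamma)/\xi\}.$$
Hence $-\lambda_n(\mathbf A)>\bar d-t$.

(b) Let $r=(1+o(1))kp$ and $r'=r-p-\|\mathbf W\|$, so that $r'=(1+o(1))kp$. Write an arbitrary vector as $\mathbf x=t\mathbf e_S+\mathbf w$ with $\mathbf w\perp\mathbf e_S$. The formula for $\mathbb E\mathbf A$ gives
$$\mathbf x^\top(r\mathbf I+\mathbf A)\mathbf x\ge rkt^2+2t\,\mathbf d^\top\mathbf w+r'\|\mathbf w\|^2+p(\mathbf e_T^\top\mathbf w)^2.$$
Minimizing over $\mathbf w$, we find that $r\mathbf I+\mathbf A\succeq0$ provided
$$r\ge\frac{\|\mathbf u\|^2}{kr'}+\frac{\bar d^{\,2}}{k(p+r'/n_T)}.$$
The right side is at most
$$(1+o(1))\frac{\|\mathbf u\|^2}{pk^2}+kp+3|\bar d-kp|-(1-o(1))\frac{pk^2}n.$$
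Since $\|\mathbf u\|^2\le\|\mathbf W\mathbf e_S\|^2=O(nk)$, this quantity is itself $(1+o(1))kp$. We may therefore choose $r$ of the stated form. ■

## Appendix B. Estimates for the Selected Graphs

**Proof (of Lemma 7)** By Remark 3(a), very likely $|b_l|\lesssim\sqrt n$ and $\|\mathbf g_l\|_\infty\lesssim1$ for all $l$. These variables are always bounded by a polynomial in $n$, so truncating at those levels changes the expectations below negligibly. Since $\mathbb E(b_1-\beta)_+\ge-\beta$, we have $\beta\ge-2\sigma/m$. Hence very likely
$$\delta_l^0\lesssim n^{-1/2}+1/m\lesssim1/s.$$

If $m\le\sqrt n$, then $|J|\le s$ trivially. Otherwise put $\gamma=\sqrt n/L$. The lower bound on $\beta$ and Hoeffding's inequality give $|\beta|=O(\sqrt{nL})$. The variable $b_1$ has standard deviation $\Theta(\sqrt n)$ and summands of size $O(n^{-1/2})$. Remark 3(c) and Markov's inequality give
$$\mathbb E|J|=m\Pr[b_1\ge\beta-\gamma]=(1+o(1))\,m\Pr[b_1\ge\beta+\gamma]\le(1+o(1))\frac{2\sigma}\gamma\lesssim\sqrt n.$$
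As $|J|$ is binomial, very likely $|J|\lesssim s$.

The $\delta_l^0$ are independent, and their sum has mean 1. Bernstein's inequality shows that very likely
$$\Big|\sum_l\delta^0_l-1\Big|\lesssim s^{-1/2},\qquad\big|\|\delta^0\|^2-\nu^2\big|\lesssim s^{-3/2}.$$
Also
$$\Big(\sum_l\delta_l^0\Big)^2\Big/|J|\le\|\delta^0\|^2\le\max_l\delta_l^0\cdot\sum_l\delta_l^0.$$
These bounds prove the claims about $\nu$ and $\|\delta^0\|$.

Conditionally on $b_l$, the $\Theta(n^2)$ free pairs of $G^{(l)}$ are exchangeable. Every vertex lies in either $n-1$ or $n-k$ of them, so
$$\|\mathbb E[\mathbf g_l\mid b_l]\|_\infty=O(|b_l|k/n^2).$$
Thus each coordinate of $\sum_l\delta^0_l\mathbf g_l$ has mean $\tilde O(kn^{-3/2})$ in absolute value. Its truncated summands are independent, have size $\tilde O(1/s)$, and have total variance $\tilde O(1/s)$. Bernstein's inequality gives the last claim. ■

**Proof (of Lemma 8)** Taking a net on each support, the sparse vectors of norm at most 1 have an $n^{-10}$-net with $\exp(\tilde O(s))$ points. The same holds for sparse unit vectors. Statements (a)–(c) are homogeneous, and rounding a unit vector to the net changes their terms negligibly. It therefore suffices to prove them for a fixed unit $\theta$, with a failure probability small enough for a union bound.

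(a) This is Remark 3(a) with $t=O(\sqrt n)$.

(b) The affine map from the edge indicators to $\mathbf g_\theta$ has Lipschitz constant at most $\sqrt{2n}/\rho=O(1)$. Moreover,
$$\mathbb E\|\mathbf g_\theta\|^2=\frac{pq}{\rho^2}\Big(2-\frac4n\Big)\left(\binom n2-\binom k2\right)=\sigma+O(1).$$
Apply Remark 3(b) to $\|\mathbf g_\theta\|$ with $t=\tilde O(\sqrt s)$.

(c) Each coordinate of $\mathbf g_\theta$ is asymptotically normal with mean 0 and variance $\tau^{-2}$, uniformly in $\theta$. So the sum in (c) has mean $\Omega(n)$. It is a convex $O(\sqrt n)$-Lipschitz function of the edge indicators. By Remark 3(b), it is at least half its mean with probability $1-e^{-\Omega(n)}$.

(d) Assume (a). Then $\|\mathbf M+\mathbf N_\theta\|=o(1)$, which gives $\|\mathbf y(\theta)\|\lesssim\sqrt{n/s}$. On each support, $\mathbf y(\theta)$ is $O(\sqrt n)$-Lipschitz in $\theta$, so it again suffices to treat net points.

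We use the leave-one-out method (see, e.g., Abbe et al., 2020). Fix a net point $\theta$ and a vertex $i$. Put $\mathbf y=\mathbf y(\theta)$, and let $\mathbf w$ be column $i$ of $\mathbf W_\theta$. Define $\mathbf y'$ as $\mathbf y$ was defined, but with row and column $i$ of $\mathbf W_\theta$ set to zero. Put $\mathbf y'=0$ if the required inverse does not exist. Then $\mathbf y'$ is independent of $\mathbf w$, and (a) gives
$$\|\mathbf y'\|\lesssim\sqrt{n/s},\qquad\|\mathbf w\|/\rho\lesssim s^{-1/2}.$$
Hoeffding's inequality with $t=\tilde O(\sqrt s)$ shows that very likely, for all net points and all $i$,
$$|\mathbf w^\top\mathbf e|/\rho\lesssim1,\qquad|\mathbf w^\top\mathbf y'|/\rho\lesssim s^{-1/2}.$$
Subtracting the equations that define $\mathbf y$ and $\mathbf y'$ gives
$$(\mathbf I+\mathbf M+\mathbf N_\theta)(\mathbf y-\mathbf y')=-\frac1\rho\mathbf P\Big(\big(\mathbf w^\top(\mathbf e+\mathbf y')\big)\mathbf e_{\{i\}}+(1+y_i')\mathbf w\Big).$$
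Since $|y_i'|\le|y_i|+\|\mathbf y-\mathbf y'\|$, it follows that $\|\mathbf y-\mathbf y'\|\lesssim1+s^{-1/2}|y_i|$. Consequently,
$$\frac{|\mathbf w^\top\mathbf y|}\rho\le\frac{|\mathbf w^\top\mathbf y'|+\|\mathbf w\|\,\|\mathbf y-\mathbf y'\|}\rho\lesssim s^{-1/2}+\frac{|y_i|}s.$$
The projection $\mathbf P$ at most doubles the $\ell_\infty$ norm, so $\|\mathbf N_\theta\mathbf y\|_\infty\lesssim s^{-1/2}+\|\mathbf y\|_\infty/s$. The claim follows from (9) and the identity $\mathbf y-\mathbf h+\mathbf g_\theta=-\mathbf M\mathbf y-\mathbf N_\theta\mathbf y$. ■

## References

E. Abbe, J. Fan, K. Wang, and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Annals of Statistics*, 48(3):1452–1474, 2020.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

M. Charikar, Y. Naamad, and J. Wu. On finding dense common subgraphs. arXiv:1802.06361, 2018.

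U. Feige and R. Krauthgamer. Finding and certifying a large hidden clique in a semirandom graph. *Random Structures and Algorithms*, 16:195–208, 2000.

W. Feller. Generalization of a probability limit theorem of Cramér. *Transactions of the American Mathematical Society*, 54:361–372, 1943.

Z. Füredi and J. Komlós. The eigenvalues of random symmetric matrices. *Combinatorica*, 1:233–241, 1981.

V. Jethava, A. Martinsson, C. Bhattacharyya, and D. Dubhashi. Lovász ϑ function, SVMs and finding dense subgraphs. *Journal of Machine Learning Research*, 14:3495–3536, 2013.

M. Kloft, U. Brefeld, S. Sonnenburg, and A. Zien. $\ell_p$-norm multiple kernel learning. *Journal of Machine Learning Research*, 12:953–997, 2011.

L. Kučera. Expected complexity of graph partitioning problems. *Discrete Applied Mathematics*, 57:193–212, 1995.

G. R. G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui, and M. I. Jordan. Learning the kernel matrix with semidefinite programming. *Journal of Machine Learning Research*, 5:27–72, 2004.

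L. Lovász. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25(1):1–7, 1979.

C. J. Luz. An upper bound on the independence number of a graph computable in polynomial-time. *Operations Research Letters*, 18(3):139–145, 1995.

C. J. Luz and A. Schrijver. A convex quadratic characterization of the Lovász theta number. *SIAM Journal on Discrete Mathematics*, 19(2):382–387, 2005.

A. Potechin and J. Xu. Sharp Lovász-theta bounds on random graphs. arXiv:2609.30064, 2026.

M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81:73–205, 1995.

V. H. Vu. Spectral norm of random matrices. *Combinatorica*, 27(6):721–736, 2007.

M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55(5):2183–2202, 2009.

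J. G. Wendel. A problem in geometric probability. *Mathematica Scandinavica*, 11:109–111, 1962.
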